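# Transposition: Turning a Fast Near Neighbor Index into a Tiny One, for Any Finite Metric in the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near neighbor indexes with very fast queries usually need far more than linear space. SRS and multi-probe hashing obtain small indexes by exploiting the geometry of Euclidean space. We show that the existence of a fast, large index is itself enough.

We consider $c$-approximate queries at a fixed radius in an arbitrary metric space of $d$-bit points. We count storage and reads, and treat computation as free. Exponents hold up to an arbitrarily small constant when $n$ is at least a sufficiently large power of $d$.

Any structure with space $n^{1+\rho}$ and $t=O(1)$ adaptive probes yields a linear-size index with query cost $n^{t\rho/(1+t\rho)}$. For decision trees that read $n^{o(1)}$ bits, and arbitrarily small error, the correspondence is exact. Trees with $n^\sigma$ leaves exist if and only if $\sigma\log(n/T)$ index bits per point suffice to name $T=n^{1-\tau}$ candidates, for constant $0<\tau<1$. We also prove an exchange law for the space and query exponents of forests. As an application, the optimal number of bits per point in $\ell_\infty^m$ is $(\log m)^{\Theta(1/c)}\log(n/T)$, up to constant factors, for $c\ge5$, $m\ge16\log^2n$, and $T$ not too close to $1$ or $n$.

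## 1. INTRODUCTION

Sun, Wang, Qin, Zhang and Lin [22] identified index size as the main obstacle to using locality sensitive hashing (LSH) at scale. Their method, SRS, stores $O(\log(n/T))$ random projections per point and fetches $T$ candidates. Later work found good exponents for near-linear space in Euclidean space [4, 14].

These constructions depend on particular projections or hash functions. They leave a broader question open: *if a metric admits fast search with a large index, must it admit sublinear search with a small one?* Splitting the data into groups does not settle this. It turns space $n^{1+\rho}$ into space $n^{1+\zeta}$ with query cost $n^{1-\zeta/\rho}$, which becomes a linear scan at $\zeta=0$.

We give a positive answer for decision trees and constant-probe structures, at a fixed radius and with free computation. Table 1 summarizes the results.

**Table 1: Results, omitting lower-order terms**

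| Given, in any metric | Obtained | Theorem |
|---|---|---|
| Trees with $s$ leaves on $K$ points, reading $\ell$ bits | $\log s$ bits per point, $O(\ell^3n/K)$ fetches | 1 |
| Forests with space $n^{1+u}$ and query cost $n^v$ | Space $n^{1+v/(1+u-v)}$, query cost $n^{u/(1+u-v)}$ | 2 |
| Space $n^{1+\rho}$ and $t=O(1)$ probes | $O(n)$ words, query cost $n^{t\rho/(1+t\rho)}$ | 3 |
| $\sigma\log(n/T)$ bits per point, $T$ non-adaptive fetches | Trees with $n^\sigma$ leaves | 4 |

The contributions are as follows.

- The conversions assume no embedding, sketch or hash family. The given structure may be adaptive and data-dependent, and may encode its data arbitrarily.
- Theorem 4 shows that one number governs three resources: the size of a fast tree, the bits per point in a tiny index, and the query cost when each point is stored once. It characterizes this number by an expansion property of the metric.
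- For $\ell_\infty^m$, in the parameter range of Theorem 5, $O(\log(n/T))$ bits per point suffice exactly when $c=\Omega(\log\log m)$. Pairwise distance sketches in this space need $\Omega(m/c^2)$ bits [5].

## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $M$ be a metric space with at most $2^d$ points, where $d\ge2$. Fix a radius $r$ and a ratio $c\ge1$. Two points are *near* if their distance is at most $r$, and *close* if it is at most $cr$.

A dataset is a sequence $D=(o_1,\dots,o_n)\in M^n$. If a query $q$ has a near data point, we must return the ID of a close one. A randomized scheme is a distribution over deterministic schemes. Its success probability must hold for every fixed $D$ and $q$.

Computation is free, and procedures may depend arbitrarily on $M$ and $n$. The *query cost* is the number of index bits read plus the number of points fetched.

### 2.2 Three Kinds of Index

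A **search tree** stores a string at each node. The query starts at the root, chooses children using $q$ and the strings read so far, and outputs an ID at a leaf. The *path cost* $\ell\ge3$ bounds the length of a self-delimiting record of the strings and choices on any path. An LSH table with truncated buckets is an example. A forest of $n^v$ independent trees amplifies a success probability of $n^{-v}$ to a constant.

A **$t$-probe structure** has $s$ cells of $w$ bits and reads $t$ of them adaptively. It can be viewed as a search tree with $s^t$ leaves.

A **filter index** is a string from which, together with $q$, the algorithm names at most $T$ IDs. It succeeds if one of the named points is close to $q$. SRS selects its candidates in this way.

### 2.3 Notations

Logarithms are base 2. Let $\mathcal M$ be a class of spaces, each with its own $d,r,c$. A statement involving $\eta$ holds **in the limit** if, for every $\eta>0$, there is a $C$ such that it holds for all $M\in\mathcal M$ and all $n\ge d^C$. In such statements, hidden constants may depend on $\eta$ and the class.

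A *pair distribution* $P$ is a distribution on near pairs $(x,q)$. Its marginals are $\mu$ and $\nu$. It is *$\delta$-sparse* if independent samples from $\mu$ and $\nu$ are close with probability at most $\delta$.

An **$(N,R,\gamma,\kappa)$-cover** of $P$ gives each $x\in M$ at most $R$ labels from a set of at most $N$ labels. It also gives each label $j$ a set $B_j\subseteq M$, such that

$$\nu(B_j)\le\gamma\ \text{ for all }j,\qquad \Pr_P[\,q\in B_j\text{ for some label }j\text{ of }x\,]\ge\kappa .$$

The class has **property $\mathrm C(u,v)$** if there is an $A\ge1$ for which the following holds. For every $\beta>0$ there is a $C$ such that, for all $M\in\mathcal M$ and $K\ge d^C$, every $K^{-A}$-sparse pair distribution has a $(K^{1+u+\beta},K^{v+\beta},1/K,1-\beta)$-cover.

## 3. RELATED WORKS

### 3.1 Small Euclidean Indexes

Kapralov [12] and Andoni et al. [4] obtained space–time trade-offs that reach near-linear space. Indyk and Wagner [11] studied the number of bits needed when no points are fetched. McCauley [14] reduced the space of any LSH scheme by function inversion, and Dinur et al. [8] improved the underlying reporting step. These black-box results require an LSH family.

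### 3.2 General Metrics

The closest work is that of Panigrahy, Talwar and Wieder [16]. They derived cell-probe lower bounds from *robust expansion*, with matching upper bounds for random data in sufficiently symmetric spaces. A cover witnesses small robust expansion. Lemmas 2 and 5 follow the spirit of their arguments, with the sharp exponents needed here. Lemma 1 supplies a converse for worst-case data in any finite metric.

Andoni et al. [3] used minimax to construct data-dependent partitions from spectral cuts. Andoni, Jiang and Weinstein [2] built data structures from communication protocols under product distributions. Indyk [10] gave decision trees for $\ell_\infty$, and lower bounds appear in [1, 13].

Exchanging points and queries is classical in low-dimensional range searching, where it leads to partition trees [7, 15]. We know of no earlier version for arbitrary near neighbor structures.

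## 4. OVERVIEW

We build the large index on a sample $Q$ of possible *queries*, and run each *data point* through it as though it were a query. The leaf reached by a data point becomes its label. This is legitimate because distance is symmetric.

The real query is not in $Q$, so the large index promises nothing about it. However, a search reads too few bits to learn about most members of $Q$. It must narrow down its target before the index can say anything specific about that target. Lemma 2 shows that this narrowing works equally well for a fresh query. The result is a cover.

A cover serves only one distribution and may have a huge description. Lemma 1 removes both limitations using a short header of sampled data points.

## 5. OUR METHODS

### 5.1 Indexing

The following lemma is the basic indexing step. All proofs are in Section 6.

**LEMMA 1.** *Suppose every $\delta$-sparse pair distribution on $M$ has an $(N,R,\gamma,\kappa)$-cover. Let $0<\eta<1$ and $H=\lceil 3d/(\delta\eta^3)+2d/\gamma\rceil$. For every $n$, the following two randomized schemes exist. Each has a header of $O(H(d+\log n))$ bits that contains some data points and their IDs.*

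*(a) Each data point receives at most $R$ labels. The header and $q$ determine a set of accepted labels. Say that the scheme* finds *$o_i$ if a label of $o_i$ is accepted, at most $\gamma N/\eta$ labels are accepted, and at most $3\gamma Rn/\eta$ point–label pairs are accepted.*

*(b) If $R=1$, there are $N$ lists of at most $3\gamma n/\eta^2$ data points each. The header and $q$ select one list. Say that the scheme* finds *$o_i$ if this list contains it.*

*Whenever $o_i$ is near $q$, with probability at least $\kappa-5\eta$ either the header contains a point close to $q$ or the scheme finds $o_i$.*

### 5.2 The Basic Algorithm

Store the header and labels of scheme (a), and answer queries as follows.

**Algorithm 1: Query($q$)**

```
1  if the header contains a point close to q, return its ID;
2  compute the accepted labels from the header and q;
3  if a size bound in Lemma 1(a) is exceeded, give up;
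4  fetch the points with accepted labels, and return a close one if any;
```

**THEOREM 1.** *Suppose $K$-point datasets in $M$ have search trees with $s$ leaves, path cost $\ell$ and success probability $\kappa$. For every $n$ and $0<\eta\le1/4$, there is a filter index of*

$$n\lceil\log s\rceil+O\big(\eta^{-4}\kappa^{-1}Kd(d+\log n)\big)$$

*bits, with $T=\lceil48\ell^3n/(\eta^3K)\rceil$ and success probability at least $\kappa-9\eta$.*

### 5.3 Recursive Variants

To avoid reading every label, we group points by label and recurse in place of Line 4.

**THEOREM 2.** *Let $u\ge0$, $0\le v<1$ and $\sigma=1+u-v$. Suppose that, in the limit, $\mathcal M$ has search trees with $n^{\sigma+\eta}$ leaves, path cost $n^\eta$ and success probability $n^{-v-\eta}$. Then, in the limit, it has indexes of $n^{1+v/\sigma+\eta}$ bits with query cost $n^{u/\sigma+\eta}$ and success probability $1-\eta$.*

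**THEOREM 3.** *Fix $t\ge1$ and $\rho\ge0$. Suppose that, in the limit, $\mathcal M$ has $t$-probe structures with $n^{1+\rho+\eta}$ cells of $n^\eta$ bits and success probability $2/3$. Then, in the limit, it has indexes of $O(n\log n)$ bits with query cost $n^{t\rho/(1+t\rho)+\eta}$ and success probability $1-\eta$.*

### 5.4 An Exact Characterization

**THEOREM 4.** *Let $\sigma\ge1$. The following are equivalent, where (a)–(d) are understood in the limit and with success probability $1-\eta$.*

*(a) There are search trees with $n^{\sigma+\eta}$ leaves and path cost $n^\eta$.*

*(b) For every $\tau\in(0,1)$, there are filter indexes of $(\sigma\tau+\eta)n\log n$ bits with $T=n^{1-\tau+\eta}$.*

*(c) The bounds in (b) hold for some $\tau\in(0,1]$.*

*(d) After reordering the dataset, there is a filter index of $n$ bits with query cost $n^{1-1/\sigma+\eta}$.*

*(e) Property $\mathrm C(\sigma-1,0)$ holds with one label per point.*

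### 5.5 An Example

**THEOREM 5.** *There is an absolute constant $C$ for which the following holds. Let $M=\{0,\dots,U\}^m$ with the $\ell_\infty$ distance and $r=1$, and let $d=\lceil m\log(U+1)\rceil$. Assume $5\le c\le U-1$, $m\ge16\log^2n$ and $d^C\le T\le n/d^C$. The smallest filter index with $T$ fetches and success probability $2/3$ uses between*

$$\Omega\big((\log m)^{1/(c+1)}\log(n/T)\big)\quad\text{and}\quad O\big((\log m)^{8/(c-1)}\log(n/T)\big)$$

*bits per point. The upper bound holds for every radius.*

## 6. THEORETICAL ANALYSIS

### 6.1 The Transposition Lemma

View a search as an exchange between a *searcher* holding $x$ and a *table* determined by a dataset $Q$. The table speaks first and last. The searcher makes at most $h$ moves and may use private coins. Its output is a function of $x$ and the transcript.

Transcripts have at most $\ell\ge3$ bits. A *state* is a transcript prefix that ends with a table message. Once the scheme's shared randomness is fixed, there are fewer than $2^{\ell+1}\le e^\ell$ states over all datasets.

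For a state $\pi$, let $\alpha_\pi(x)$ be the probability that the searcher makes the moves in $\pi$ when given the table messages in $\pi$. This depends neither on $Q$ nor on the last table message. For $(x,q)\sim P$, put

$$p_\pi=\mathbf E\,\alpha_\pi(x),\qquad f_\pi(q)=\mathbf E[\alpha_\pi(x)\mid q]/p_\pi .$$

We ignore states with $p_\pi=0$. If $\pi$ is consistent with $Q$, written $\pi\sim Q$, then given $q$ the search visits $\pi$ with probability $p_\pi f_\pi(q)$.

**LEMMA 2.** *Suppose the search succeeds with probability $\kappa$ on $K$-point datasets. Let $0<\eta\le1/4$, let $P$ be $(\eta\kappa/K)$-sparse, and put $\gamma=4(h+1)\ell/(\eta^2K)$. One can fix the shared randomness, a dataset $Q$ and sets $B_\pi$ with $\nu(B_\pi)\le\gamma$ so that the following holds. For $(x,q)\sim P$, the search for $x$ in $Q$ visits a state $\pi$ with $q\in B_\pi$ with probability at least $(1-4\eta)\kappa$.*

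PROOF. *A planted experiment.* Draw $Q=(q_1,\dots,q_K)\sim\nu^K$, a uniform index $I$, and $x\sim P(\cdot\mid q_I)$. By symmetry of the distance, $x$ has a near point in $Q$. Fix the shared randomness so that this experiment succeeds with probability at least $\kappa$. By sparsity, some $q_j$ with $j\ne I$ is close to $x$ with probability at most $\eta\kappa$.

Call $q$ *small* if $0<\nu(q)\le\gamma/2$. The points near $q$ have $\mu$-measure at least $\nu(q)$, so $\sum_q\nu(q)^2\le\eta\kappa/K$. Hence the points that are not small have measure at most $\eta\kappa$. With probability at least $(1-2\eta)\kappa$, therefore, $q_I$ is small and the output is $I$.

*The sets.* Sort the small points by decreasing $f_\pi$, with a fixed rule for ties. Let $B_\pi$ be the longest initial segment of measure at most $\gamma$. Let $\theta_\pi$ be the largest remaining value, or $0$ if none remains. Initial states all have the same set, denoted $B_0$.

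If $\theta_\pi>0$, then $\nu(B_\pi)\ge\gamma/2$, and $f_\pi\ge\theta_\pi$ on $B_\pi$. Let $V(Q)$ be the probability in the statement, and let $V=\max_QV(Q)$. A search visits at most $h+1$ states, so

$$\sum_{\pi\sim Q}p_\pi\theta_\pi\le\frac2\gamma\sum_{\pi\sim Q}\Pr[\pi\text{ is visited and }q\in B_\pi]\le\frac{2(h+1)V}{\gamma}.\tag{1}$$

*Uniform concentration.* Call $\pi$ *open* for $q$ if $q$ is small and lies in the set of no prefix state of $\pi$, including $\pi$ itself. Put $Z_{\pi,i}=0$ unless $\pi$ is open for $q_i$. Otherwise let $p_\pi Z_{\pi,i}$ be the probability, for $x\sim P(\cdot\mid q_i)$, that the searcher makes the moves of $\pi$ and then:

- if $\pi$ is not final, moves to a state whose set contains $q_i$;
- if $\pi$ is final, outputs $i$.

The next state's set does not depend on the table's reply. Thus $Z_{\pi,i}$ depends only on $\pi$, $i$ and $q_i$. For fixed $\pi$, these variables are independent and lie in $[0,\theta_\pi]$.

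For $Z\in[0,1]$ we have $\mathbf Ee^{\eta Z}\le e^{\eta(1+\eta)\mathbf EZ}$. Define

$$\Delta=\max\Big\{0,\ \max_{\pi:\theta_\pi>0}\ \theta_\pi^{-1}\sum_i\big(Z_{\pi,i}-(1+\eta)\mathbf EZ_{\pi,i}\big)\Big\}.$$

Summing exponential moments over all states gives $\mathbf Ee^{\eta\Delta}\le e^\ell$. Hence $\mathbf E\Delta\le\ell/\eta$.

*Comparison with a fresh query.* If $q_I$ is small and the output is $I$, then either $q_I\in B_0$ or one of the two events above occurs at the last open state. Therefore

$$(1-2\eta)\kappa\le\nu(B_0)+\mathbf E_Q\sum_{\pi\sim Q}\frac{p_\pi}K\sum_iZ_{\pi,i}.$$

Now use $\sum_iZ_{\pi,i}\le(1+\eta)\sum_i\mathbf EZ_{\pi,i}+\theta_\pi\Delta$. For fixed $Q$, the terms $(p_\pi/K)\sum_i\mathbf EZ_{\pi,i}$ of the non-final states, together with $\nu(B_0)$, sum to $V(Q)$. Indeed, they classify a search by the first set that contains a fresh $q$. For a final state, the possible outputs are disjoint events, so $\sum_i\mathbf EZ_{\pi,i}\le\theta_\pi$. By (1),

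$$(1-2\eta)\kappa\le(1+\eta)V+\frac{2(h+1)V}{\gamma K}\Big(\frac\ell\eta+2\Big)\le(1+2\eta)V.\qquad\square$$

**COROLLARY 1.** *Under the hypothesis of Theorem 1, every $(\eta\kappa/K)$-sparse pair distribution has an $(s,\,1,\,16\ell^3/(\eta^2K),\,(1-4\eta)\kappa)$-cover.*

PROOF. Label $x$ by its leaf in the tree for $Q$. Give each leaf the union of the sets on its path, and use $h+1\le2\ell$. $\square$

Theorem 1 follows from Corollary 1 and Lemma 1(a).

### 6.2 Two Ways to Build Covers

**LEMMA 3.** *Suppose every $\delta$-sparse pair distribution has an $(N,1,\gamma,\kappa)$-cover. For $0<\beta<1$, every $\delta\beta^2$-sparse one has an $(RN,R,\gamma/\beta,1-2\beta)$-cover, where $R=\lceil\kappa^{-1}\ln(1/\beta)\rceil$.*

PROOF. While the uncovered pairs have mass at least $\beta$, their conditional distribution is $\delta$-sparse. Cover it using new labels. After at most $R$ rounds, the uncovered mass is at most $\beta$.

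Let $\nu_j$ be the unnormalized query marginal of the pairs uncovered before round $j$. Delete from that round's sets every $q$ with $\nu_j(q)<\beta\nu(q)$. The sets now have $\nu$-measure at most $\gamma/\beta$. Since $\nu_j(q)$ is non-increasing in $j$, the deletions lose mass at most $\beta\nu(q)$ for each $q$. $\square$

The next lemma uses the likelihood encoder of information theory [23].

**LEMMA 4.** *Let $Y$ be generated from $x$ by a random procedure that may abort. Each value $y$ has a set $B_y$ with $\nu(B_y)\le\gamma$. Let $\omega$ be a distribution that is positive on all possible values, and put $\Lambda(x,y)=\Pr[y\mid x]/\omega(y)$. If*

$$\Pr[q\in B_Y\text{ and }\Lambda(x,Y)\le L]\ge\kappa,$$

*then $P$ has an $(N,1,\gamma,\kappa N/(N+L))$-cover for every positive integer $N$.*

PROOF. Draw $y_1,\dots,y_N$ independently from $\omega$. Give $x$ label $j$ with probability proportional to $\Lambda_j=\Lambda(x,y_j)$, or arbitrarily if all these vanish. The success probability is at least

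$$N\,\mathbf E\frac{\Lambda_1\mathbf 1[q\in B_{y_1},\ \Lambda_1\le L]}{L+\sum_{j>1}\Lambda_j}\ge\frac{N\kappa}{L+N},$$

by Jensen's inequality and $\mathbf E[\Lambda_j\mid x]\le1$. Fix the best random choices. $\square$

### 6.3 Structures with Few Probes

Recording all $t$ addresses would need $s^t$ labels. We reduce this by hiding all but one address among decoys. The idea is related to cell sampling [16] and to the parallel queries of Pătraşcu and Thorup [17].

**LEMMA 5.** *Suppose $K$-point datasets have $t$-probe structures with $s$ cells of $w$ bits and success probability $2/3$. Let $k=\lfloor c_tK/(w+\lceil\log s\rceil)\rfloor\ge3$, where $c_t>0$ is a sufficiently small constant. Every $1/(60K)$-sparse pair distribution has an*

$$\big(O_t(s(1+s/k)^{t-1}),\ 1,\ 1/k,\ 1/(6t)\big)\text{-cover}.$$

PROOF. Simulate the structure as follows. At state $\pi$, let $\phi_\pi(x)$ be the next address. Let $\omega_\pi$ be its distribution when $x$ is drawn from $\mu$ reweighted by $\alpha_\pi$. The searcher draws $k-1$ independent decoys from $\omega_\pi$ and inserts $\phi_\pi(x)$ at a uniform position. The table returns all $k$ cells.

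Define

$$g_{\pi,a}(q)=\frac{\mathbf E[\alpha_\pi(x)\mathbf 1[\phi_\pi(x)=a]\mid q]}{p_\pi\,\omega_\pi(a)}.$$

Then $\mathbf E_qg_{\pi,a}(q)=1$ and $\mathbf E_{a\sim\omega_\pi}g_{\pi,a}(q)=f_\pi(q)$. If the move $(a_1,\dots,a_k)$ leads to $\pi'$, then $p_{\pi'}=p_\pi\prod_i\omega_\pi(a_i)$, and

$$\frac{\alpha_{\pi'}(x)}{p_{\pi'}}=\frac{\alpha_\pi(x)}{p_\pi}\cdot\frac{|\{i:a_i=\phi_\pi(x)\}|}{k\,\omega_\pi(\phi_\pi(x))},\qquad f_{\pi'}(q)=\frac1k\sum_ig_{\pi,a_i}(q).\tag{2}$$

Apply Lemma 2 with $\eta=1/40$, $h=t$ and $\ell=tk(w+\lceil\log s\rceil)$, and fix the resulting $Q$. Some visited state has $q\in B_\pi$ with probability at least $0.6$. The probability that this happens at a state with $f_\pi(q)<(20t)^t$ is at most $(t+1)\gamma(20t)^t$. This is at most $0.05$ for small $c_t$.

Write $f_j$ for the value after round $j$, so that $f_0=1$. With probability at least $0.55$, there is a first $j\ge1$ with $f_j\ge(20t)^j$.

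Given $x$, $q$ and the past, the decoys contribute at most $f_{j-1}$ to $f_j$ in expectation. Except with probability $0.1$, they contribute at most $10tf_{j-1}$ in every round. In the first round just identified, (2) then forces the true address $a$ to satisfy $g_{\pi,a}(q)\ge k$.

Conditioned only on $\pi$, the true address has law $\omega_\pi$. The last fraction in the first identity of (2) therefore has mean at most $1+s/k$. Likewise, $1/\omega_\pi(\phi_\pi(x))$ has mean at most $s$. Except with probability $0.1$, all these $2t$ quantities are within a factor $20t$ of these bounds.

All the above events hold together with probability at least $1/3$. They hold with one fixed round $j$ with probability at least $1/(3t)$.

Let $Y=(\pi,a)$ consist of the state before round $j$ and the true address in that round. Put $B_Y=\{q:g_{\pi,a}(q)\ge k\}$, which has measure at most $1/k$. Relative to the marginal of $Y$, the good event gives

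$$\Lambda(x,Y)=\frac{\alpha_\pi(x)}{p_\pi\omega_\pi(a)}\le L:=(20t)^ts(1+s/k)^{t-1}.$$

Apply Lemma 4 with $N=\lceil L\rceil$. $\square$

### 6.4 From Filter Indexes to Covers

**LEMMA 6.** *Suppose $n$-point datasets have filter indexes of $bn$ bits, with $T$ fetches and error at most $\epsilon>0$. For $0<\eta<1/2$, every $(\epsilon\eta^2/n)$-sparse $P$ has an*

$$\big(O_\eta(2^{(1+\eta)b}),\ 1,\ T/(\epsilon n),\ 1-2\eta-6\epsilon/\eta\big)\text{-cover}.$$

PROOF. We first describe a *trial* for an $(\epsilon/n)$-sparse distribution $P'$. Place $x$ at a uniform position $I$, and fill the other positions independently from the first marginal of $P'$. Fix the index randomness so that the error in this experiment is at most $\epsilon$.

Let $Z$ be the index and put $Y=(Z,I)$. Let $B_{z,i}$ be the set of queries for which index $z$ names $i$. By sparsity, $\Pr[q\in B_Y]\ge1-2\epsilon$. Since the data points are independent, mutual information satisfies

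$$\mathrm I(x;Y)=\frac1n\sum_i\mathrm I(o_i;Z)\le b.\tag{3}$$

For the query marginal $\nu$ of the original $P$, we have $\sum_i\nu(B_{z,i})\le T$. Empty all sets of measure greater than $T/(\epsilon n)$. Since $I$ is independent of $Z$, this adds error at most $\epsilon$.

Define $\Lambda$ relative to the marginal of $Y$. The negative part of $\log\Lambda(x,Y)$ has mean at most $1$. By (3) and Markov's inequality, $\Lambda\le L:=2^{(1+\eta)(b+1)}$ with probability at least $\eta/2$. In that case we *accept* the trial.

Start with $P'=P$. After each rejection, try again with $P$ conditioned on all rejections so far. Abort once the probability of reaching a trial is at most $\eta$. Every distribution used is $(\epsilon/n)$-sparse, and there are at most $J=\lceil(2/\eta)\ln(1/\eta)\rceil$ trials.

The probabilities of reaching the trials sum to at most $2/\eta$. The total failure probability is thus at most $\eta+6\epsilon/\eta$.

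Output the accepted value and its trial number. This procedure uses $x$ but not $q$. Relative to the uniform mixture of the trials' marginals, its likelihood ratio is at most $JL$. Apply Lemma 4 with $N=\lceil JL/\eta\rceil$. $\square$

### 6.5 Proof of Lemma 1

Fix a prior on triples $(D,q,i)$ with $x=o_i$ near $q$. We first construct a scheme that succeeds with probability $\kappa-4\eta$ under this prior.

*The header.* Given $D$, draw independent samples $\xi_1,\dots,\xi_H$. Each sample is a pair of data points. The first has the conditional law of $x$ given $D$, and the second is uniform in $D$.

Choose $j$ uniformly from $\{0,\dots,H-1\}$. The header stores $W=(j,\xi_1,\dots,\xi_j)$ and the corresponding IDs. Write $\xi_{j+1}=(x',o')$. As in correlation rounding [21], the chain rule gives

$$\mathrm I(q;\xi_{j+1}\mid W)\le d/H.$$

Let $\Pr^\circ$ be the law in which $q$ and $\xi_{j+1}$ are drawn independently from their conditional laws given $W$. Relative entropy bounds squared Hellinger distance. Thus the probabilities $p,p^\circ$ of any event determined by $(W,q,\xi_{j+1})$ satisfy $(\sqrt p-\sqrt{p^\circ})^2\le d/H$. In particular,

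$$p\le2p^\circ+2d/H,\qquad p^\circ\le2p+2d/H.\tag{4}$$

*Unanswered queries are sparse.* Let $\mathcal U$ be the event that no header point is close to $q$. At most one sample can be the first to contain a close point. Hence $\Pr[\mathcal U,\ x'\text{ close to }q]\le1/H$. By (4), the corresponding probability under $\Pr^\circ$ is at most $3d/H$.

Let $P_W$ be the law of $(x,q)$ given $W$ and $\mathcal U$. Given $W$, the points $x$ and $x'$ have the same law. The sparsity of $P_W$ is therefore at most

$$\frac{\Pr^\circ[\mathcal U,\ x'\text{ close to }q\mid W]}{\Pr[\mathcal U\mid W]^2}.$$

Call $W$ *good* if $\Pr[\mathcal U\mid W]\ge\eta$ and $P_W$ is $\delta$-sparse. Markov's inequality gives

$$\Pr[\mathcal U,\ W\text{ not good}]\le\eta+\frac{3d}{H\delta\eta^2}\le2\eta.$$

For a header that is not good, take all sets to be empty.

*Scheme (a).* Label the data using a cover of $P_W$, and accept the labels whose sets contain $q$. With probability at least $\kappa-2\eta$, the header answers the query or a label of $x$ is accepted.

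Counting only outcomes in $\mathcal U$, the expected number of accepted labels is at most $\gamma N$. For each of the $R$ label positions of $o'$, the probability that $\mathcal U$ holds and that label is accepted is at most $\gamma$ under $\Pr^\circ$. By (4), its true probability is at most $3\gamma$. The expected number of accepted pairs is thus at most $3\gamma Rn$. Two applications of Markov's inequality lose a further $2\eta$.

*Scheme (b).* Reversing the pairs of $P_W$ gives another $\delta$-sparse pair distribution. Its cover labels the queries, and its sets consist of potential data points.

Delete from all sets each point that lies in the selected set with probability greater than $\gamma/\eta$, when the query is drawn from $P_W$. This probability averages at most $\gamma$ over the $x$-marginal of $P_W$. The deletion therefore loses success probability at most $\eta$.

Form the lists by intersecting the sets with $D$. By (4), the selected list has expected size at most $3\gamma n/\eta$, again counting only $\mathcal U$. Emptying all lists longer than $3\gamma n/\eta^2$ loses another $\eta$.

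*Worst-case inputs.* There are finitely many inputs and finitely many deterministic schemes of the stated form. By the minimax theorem, one distribution over schemes succeeds with probability $\kappa-4\eta$ on every input.

Following Newman [18], sample $O(nd/\eta^2)$ schemes from this distribution. Hoeffding's inequality and a union bound over the at most $n2^{d(n+1)}$ inputs show that some such sample loses at most $\eta$ on every input. Choose uniformly from that sample, and record the choice in the header. $\square$

### 6.6 Main Theorems

**LEMMA 7.** *Assume $\mathrm C(u,v)$, where $u\ge0$ and $0\le v<1$, and put $\sigma=1+u-v$. In the limit, there is an index with query cost $n^{u/\sigma+\eta}$ and success probability $1-\eta$. It consists of an array of at most $n^{1+v/\sigma+\eta}$ IDs and at most $n^{1+v/\sigma}$ further bits. The array has $O(n)$ entries if the covers have $O(1)$ labels per point. It is a permutation if they have one.*

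PROOF. We may assume $\eta<1$. Put

$$E=A+u+4,\qquad h=\lceil(2E+2)/\eta\rceil,\qquad K=n^{1/h},\qquad F=\lceil K^\sigma\rceil.$$

Choose $\beta<1$ with $0<\beta\le\eta\sigma/(6h)$. Use the covers for this $\beta$, and apply Lemma 1(a) with accuracy $\beta$.

Let $g$ be the largest integer with $F^g\le n/K^{E+1}$. Then $g\le h/\sigma$, $K^g\le n^{1/\sigma}$ and $K^{\beta g}\le K^{1/2}$. Also, $b:=\lceil n/F^g\rceil\le K^{2E}$ for large $K$.

Build a tree of depth $g$, in which a node at depth $j$ holds at most $bF^{g-j}$ points. Apply Lemma 1(a) independently at each internal node. Cut the points of each label into blocks of the next capacity, and make these blocks the children.

A node has at most $N+RF=O(FK^{v+\beta})$ children. Its header and directory take at most $K^E$ bits. All headers and directories together take

$$O(F^gK^{(v+\beta)g}K^E)=O(n^{1+v/\sigma}K^{-1/2})$$

bits. The leaves hold at most $nR^g\le n^{1+v/\sigma}K^{1/2}$ IDs. Since $g$ is bounded by a constant, this proves all the storage claims.

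At each node, the query enters at most $(N+3RF)/(\beta K)=O(K^{u+\beta})$ children. It abandons the node if more are accepted. It therefore visits $O(n^{u/\sigma}K^{1/2})$ nodes, at total cost at most $n^{u/\sigma}K^{2E+2}$.

Follow a near data point down the tree. Each level fails with probability at most $6\beta$, and $6\beta g\le\eta$. $\square$

PROOF OF THEOREM 2. Given $\beta$ and a large $K$, use the assumed trees on $K_0=\lceil K^{1+4\eta}\rceil$ points, with $\eta$ sufficiently small. Apply Corollary 1 with accuracy $1/8$, and then Lemma 3 with accuracy $\beta/2$. Every $K^{-3}$-sparse distribution obtains a cover with

$$N=O(K_0^{1+u+2\eta}),\qquad R=O(K_0^{v+\eta}),\qquad\gamma=O(K_0^{3\eta-1})\le1/K.$$

This establishes $\mathrm C(u,v)$, and Lemma 7 applies. $\square$

PROOF OF THEOREM 3. Use the same $K_0$ in Lemma 5, followed by Lemma 3. Here $k=\Omega(K_0^{1-\eta})$. We obtain $N=O(K_0^{1+t\rho+2t\eta})$, $R=O(1)$ and $\gamma\le1/K$. Thus $\mathrm C(t\rho,0)$ holds with $O(1)$ labels per point, and Lemma 7 applies. $\square$

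PROOF OF THEOREM 4.

*(a) implies (b).* Apply Theorem 1 with $K=\lceil n^\tau\rceil$. The header has $o(n)$ bits because $\tau<1$.

*(b) implies (c).* This is immediate.

*(c) implies (e).* For small $\eta$, take $n=\lceil K^{(1+\eta)/\tau}\rceil$ and use (c) with accuracy $\epsilon=\tau\eta^2/4$. For large $K$, Lemma 6 applies to all $K^{-2/\tau}$-sparse distributions. It gives $K^{\sigma+O(\sigma\eta)}$ labels, sets of measure at most $n^{\epsilon-\tau}/\epsilon\le1/K$, and success probability $1-O(\eta)$.

*(e) implies (d).* Apply Lemma 7, and store the dataset in the order of the permutation.

*(d) implies (c).* Record the permutation using $n\lceil\log n\rceil$ bits, and take $\tau=1/\sigma$.

*(e) implies (a).* Take $h$ and $K=n^{1/h}$ as in Lemma 7, and let $\beta\le\eta/(6h)$. Apply Lemma 1(b) recursively for $h$ levels. Each level multiplies the list size by at most $3/(\beta^2K)$, so the leaves can store their $O(1)$ points explicitly. There are at most $n^{\sigma+\beta}$ leaves, and the path cost is $O(K^E)\le n^\eta$. The query returns any close point that it has read. Its error is at most $6\beta h\le\eta$. $\square$

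### 6.7 Proof of Theorem 5

*Upper bound.* We use the following result of Indyk [10]; see also [1]. For $\rho\ge1$ and ratio $4\lceil\log_{1+\rho}\log4m\rceil+1$, any $K$ points in $\ell_\infty^m$ have a deterministic decision tree with $K^{1+\rho}(m\log K)^{O(1)}$ nodes and depth $(m\log K)^{O(1)}$. Each node holds a coordinate threshold or $O(1)$ points.

For $K\le n$, the path cost is $\ell=d^{O(1)}$. Take

$$1+\rho=\max\{2,(\log4m)^{1/\lfloor(c-1)/4\rfloor}\}.$$

Apply Theorem 1 with $\eta=1/27$ and $K=\Theta(\ell^3n/T)$. Our assumptions give $K\le\min\{n,(n/T)^2\}$ and a header of at most $n$ bits. The index uses $O((1+\rho)\log(n/T))$ bits per point.

*Lower bound.* We use a doubly exponential distribution, as in [1, 13]. Put $h=\lfloor c\rfloor+1$ and $z=(\frac12\log m)^{1/h}$. First assume $z\ge4$.

For $1\le j\le h$, give each of the pairs $(j-1,j)$ and $(j,j-1)$ probability $e_j=2^{-z^j}$. Put the remaining mass on $(0,0)$. The common marginal $\pi$ satisfies $\pi_0\ge1/2$ and $e_j\le\pi_j\le2e_j$. Let $P$ be the product of $m$ copies.

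Under the product of the marginals, a coordinate equals $(h,0)$ with probability at least $1/(2\sqrt m)$. Hence $P$ is $e^{-\sqrt m/2}$-sparse, and in particular $1/(6n)$-sparse.

We claim that the channel from $x_i$ to $q_i$ contracts relative entropy from $\pi$ by a factor $O(1/z)$. Write an input distribution as $\pi_j(1+a_j)$ and its output as $\pi_j(1+b_j)$. Put $\psi(a)=|a|\ln(1+|a|)$.

For $a\ge-1$, $\psi(a)$ is within constant factors of $(1+a)\ln(1+a)-a$. It therefore suffices to compare $\sum_j\pi_j\psi(b_j)$ with $\sum_j\pi_j\psi(a_j)$. We will use $\psi(a+b)\le2\psi(a)+2\psi(b)$.

For $0<\lambda\le1$, the ratio $\ln(1+\lambda a)/\ln(1+a)$ is non-decreasing in $a>0$. This holds because $y\mapsto\ln(1-\lambda+\lambda e^y)$ is convex and vanishes at zero. Since $|a_j|\le1/\pi_j$,

$$\psi(\lambda a_j)\le\lambda\,\psi(a_j)\frac{\ln(1+\lambda/\pi_j)}{\ln(1+1/\pi_j)}.\tag{5}$$

For $j\ge1$, we have $|b_j|\le|a_{j-1}|+(\pi_{j+1}/\pi_j)|a_{j+1}|$, with the last term omitted at $j=h$. By (5) and $\pi_j/\pi_{j-1}=O(1/z)$,

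$$\pi_j\psi(b_j)=O(1/z)\big(\pi_{j-1}\psi(a_{j-1})+\pi_{j+1}\psi(a_{j+1})\big).$$

For $j=0$, the identity $\sum_j\pi_ja_j=0$ gives $|b_0|\le4\sum_{j\ge1}\pi_j|a_j|$. Taking $\lambda=\pi_j$ in (5) gives $(\pi_ja_j)^2=O(z^{-j})\pi_j\psi(a_j)$. By Cauchy–Schwarz,

$$\psi(b_0)\le b_0^2=O(1/z)\sum_j\pi_j\psi(a_j).$$

This proves the claim.

Consequently, for any $Y$ generated from $x$,

$$\mathrm I(Y;q)\le\sum_i\mathrm I(Y,x_{<i};q_i)\le O(1/z)\sum_i\mathrm I(Y,x_{<i};x_i)=O(1/z)\,\mathrm I(Y;x).$$

Given an index of $bn$ bits, take $Y=(Z,I)$ from the trial in Lemma 6. The ID $I$ is named with probability at least $1/2$. If $q$ were independent of $Y$, that probability would be at most $T/n$. Hence $\mathrm I(Y;q)\ge\frac12\log(n/T)-1$. Together with (3), this gives $b=\Omega(z\log(n/T))$.

If $z<4$, take $x=q$ uniform on $\{0,h\}^m$. The same argument, without contraction, gives $b=\Omega(\log(n/T))$. $\square$

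## 7. DISCUSSIONS

### 7.1 More on Our Methods

*Computation.* The minimax step is non-constructive. We bound storage and reads, but do not obtain efficient preprocessing or CPU time.

*Unknown radius.* One index for each radius in a geometric sequence of ratio $1+\epsilon$ answers $c(1+\epsilon)$-approximate nearest neighbor queries. This multiplies the costs by the number of radii. More economical reductions are discussed in [9].

*Adaptive fetching.* The converse in Theorem 4 concerns indexes that determine their candidates before fetching them. It does not cover function inversion or graph search, where fetched points determine later addresses. We also do not claim that the dependence on $t$ in Theorem 3 is optimal.

### 7.2 Comparison with Existing Methods

The Euclidean trade-off of [4], with space $n^{1+u}$ and query cost $n^v$, is

$$\sqrt v+\alpha\sqrt u=\sqrt{1-\alpha^2},\qquad\alpha=1-c^{-2}.$$

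On this curve, $(\sqrt u+\alpha\sqrt v)^2=(1-\alpha^2)(1+u-v)$. The exchange in Theorem 2 therefore maps the curve to itself and swaps its endpoints. We do not improve these Euclidean exponents. Theorem 2 shows that the exchange relating polynomial-size tables, as in [19], to multi-probe indexes, as in [20], needs no Euclidean structure.

Average-distortion sketches [6] also bypass pairwise sketching lower bounds by adapting to the data. Theorem 4 gives an exact criterion, at the level of exponents, for when a filter index can achieve a given size by any encoding.

## 8. CONCLUSIONS

For fixed-radius search with free computation, a polynomial-size tree with short paths, or a polynomial-size constant-probe structure, always yields a linear-size index with sublinear query cost. For trees and filter indexes with small error, the optimal exponents determine each other exactly. Making the conversion computationally efficient remains open.
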